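# THE AUGMENTED LAGRANGIAN METHOD FOR A SIMPLIFIED FRICTION PROBLEM WITH SMOOTH DATA: SHARP CONVERGENCE ORDER AND OPTIMAL SOBOLEV REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence order of the augmented Lagrangian method for a simplified friction problem is determined in function space. The data are assumed to be smooth, the friction boundary to be a closed smooth hypersurface, and the initial multiplier to lie in $H^1$. The penalty parameters may be constant or grow geometrically. If $T$ denotes their sum, the error in the energy norm is $O(T^{-3/2+\varepsilon})$ for every $\varepsilon>0$. This holds in every dimension and without assumptions on the stick and slip zones. An example shows that the exponent $3/2$ cannot be increased and that regularization without multiplier updates only reaches order $1$. The analysis rests on a proof that the solution belongs to $H^{5/2-\varepsilon}$. Under the same assumptions, the error bound and the regularity also hold for Tresca friction in planar elasticity and for frictionless contact in two- and three-dimensional isotropic elasticity.

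**Key words.** friction problem, Signorini problem, augmented Lagrangians, convergence rate, Sobolev regularity

**AMS subject classifications.** 74M10, 74M15, 65K15, 35J86, 35R35

## 1. Introduction

This paper concerns the speed at which augmented Lagrangian methods solve problems with friction. Our model is

$$
\text{(P)}\qquad \min_{y\in Y}\ \tfrac12a(y,y)-(f,y)_{L^2(\Omega)}+g\int_{\Gamma_f}|\tau y|\,dx,\qquad Y:=\{y\in H^1(\Omega):\tau y=0\text{ on }\Gamma_0\}.
$$

Here $\Omega\subset\mathbb R^n$ has boundary $\Gamma_0\cup\Gamma_f$, $g>0$, $\tau$ is the trace operator, and $a$ is a symmetric coercive form. We write $\bar y$ for the solution and $\bar\lambda$ for the friction force, which solves the dual problem.

Stadler [28] regularizes the dual problem by a term $\frac1{2\gamma}\|\lambda-\hat\lambda\|^2_{L^2(\Gamma_f)}$. This makes semismooth Newton methods applicable in function space. Without regularization, their iteration counts for related contact problems grow under mesh refinement [20]. One can return to (P) in two ways. The first is to let $\gamma\to\infty$ with a fixed shift $\hat\lambda$. For this, [28] proves the order $\gamma^{-1/2}$ and observes the order $\gamma^{-1}$. The second is the augmented Lagrangian method, which replaces $\hat\lambda$ by the last multiplier. For this, [28] proves that the errors are square summable (see also [18]) and reports very good results with $\gamma_l=10^l$. We ask how much the multiplier update gains in infinite dimensions.

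Put $T_l:=1+\gamma_1+\dots+\gamma_l$. The theory of proximal point methods bounds the energy error by $O(T_l^{-1/2})$ [15]. The linear convergence theorem of [23] needs Lipschitz stability of the multiplier. Since the dual Hessian is compact, this fails in $L^2(\Gamma_f)$ whenever $\{|\bar\lambda|<g\}$ has positive measure. The usual source condition, which here amounts to $H^2$ regularity, gives order $1$. See [9, 10] for penalty methods and [22] for an iteration with box constraints. At this level the multiplier update shows no advantage. Higher orders are known for linear problems [16], and for Bregman iterations under higher order source conditions [27].

We prove that

$$
\|y^l-\bar y\|_{H^1(\Omega)}\le c_\varepsilon T_l^{-3/2+\varepsilon},\qquad \|\lambda^l-\bar\lambda\|_{L^2(\Gamma_f)}\le c_\varepsilon T_l^{-1+\varepsilon}\qquad(\varepsilon>0), \tag{1.1}
$$

and that the exponents $3/2$ and $1$ cannot be increased in general. We assume that the domain and data are smooth, that $\Gamma_f$ consists of whole boundary components, that $\lambda^0\in H^1(\Gamma_f)$, and that $\gamma_l\le qT_{l-1}$ for some $q$. The constant depends on $q$. The auxiliary problems may be solved inexactly. The bounds (1.1) also hold for the two elasticity problems described in section 2.

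The proof has two parts. The first shows that $\bar y\in H^{5/2-\varepsilon}(\Omega)$. Regularity up to this level is a common hypothesis in finite element analysis of contact [11]. Regularity in $H^2$ is classical [6], and the planar scalar Signorini problem is treated in [19]. The optimal Hölder class $C^{1,1/2}$ was obtained in [3] for the Laplacian and in [2, 25] for isotropic elasticity. For the Laplacian with a flat boundary and zero obstacle, $H^{5/2-\varepsilon}$ regularity can be read off from [3] and the bound on the size of the free boundary in [13]. For general smooth data, however, the free boundary can be fractal [12], and we know of no earlier proof in dimension $n\ge3$. We therefore count free boundary points with weights that measure the strength of the singularity.

The second part converts this regularity into (1.1). We follow the $L^2$ error of the multipliers together with their $H^1$ norm. That norm is unbounded in general, but it grows very slowly, because the tangential gradients of slip and friction force are orthogonal at the solution.

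Section 2 puts the problems into a common dual form, and section 3 proves the regularity theorem. Section 4 treats the regularization and states the algorithm. Section 5 proves (1.1) and a converse. Section 6 gives the example and a summary.

## 2. The dual problem

This section fixes the assumptions and lists the problems to which they apply.

Let $\Omega$ be a bounded connected domain of class $C^\infty$, with $n\ge2$. Let $\Gamma_0$ and $\Gamma:=\Gamma_f\ne\emptyset$ be complementary unions of components of $\partial\Omega$. Then $\Gamma$ is a closed manifold of dimension $d:=n-1$. We denote its Laplace–Beltrami operator by $\Delta$ and write $|v|_r:=\|(1-\Delta)^{r/2}v\|_{L^2(\Gamma)}$ for the norm of $H^r=H^r(\Gamma)$. The symbol $(\cdot,\cdot)$ stands for the $L^2(\Gamma)$ product and the associated duality, and $c$ is a generic constant.

Let $K=[-g,g]$ or $K=(-\infty,0]$. Let $P$ be the projection of $\mathbb R$ onto $K$, and put $k:=\max K$. We consider

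$$
(\mathrm P^*)\qquad \min\ \Phi(\lambda):=\tfrac12(C\lambda,\lambda)-(b,\lambda)\quad\text{subject to }\lambda\in K\text{ on }\Gamma,
$$

and set $u(\lambda):=b-C\lambda$. The following assumption is in force throughout.

**(A)** *The function $b$ is smooth. The operator $C$ is a classical pseudodifferential operator of order $-1$ that is self-adjoint, nonnegative and injective on $L^2(\Gamma)$. Its principal symbol is $|\zeta|_G^{-1}$ for a smooth Riemannian metric $G$ on $\Gamma$.*

By ellipticity, $C:H^r\to H^{r+1}$ is an isomorphism for every $r$, $\Lambda:=C^{-1}$ has order $1$, and

$$
c_0|v|_{-1/2}^2\le(Cv,v)\le c|v|_{-1/2}^2\qquad\text{with }c_0>0. \tag{2.1}
$$

If $K=(-\infty,0]$, the minimum is taken over the nonpositive elements of $H^{-1/2}$. In both cases there is a unique solution $\bar\lambda$, and $\bar u:=u(\bar\lambda)$ minimizes

$$
\tfrac12(\Lambda v,v)-(\Lambda b,v)+\int_\Gamma\sup_{\nu\in K}\nu v\,dx\qquad\text{over }v\in H^{1/2}.
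$$

Lemma 3.2 will show that $\bar\lambda$ is bounded. The extremality condition then reads

$$
\bar u\,(\nu-\bar\lambda)\le0\quad\text{a.e. on }\Gamma,\ \text{for all }\nu\in K. \tag{2.2}
$$

In each problem below, all coefficients and loads are smooth up to the boundary. The operator $C$ is a Neumann-to-Dirichlet map. It is pseudodifferential, and its principal symbol is found from the half-space problem with frozen coefficients [17, Chap. 20].

**(a) Simplified friction, $n\ge2$.** This is (P) with a coercive form $a(y,z)=\int_\Omega(A\nabla y\cdot\nabla z+a_0yz)\,dx$, where $A$ is symmetric and positive definite. Here $K=[-g,g]$ and $u=\tau y$. If $\mathbf n$ is the unit normal, the principal symbol of $\Lambda$ is the square root of the positive definite quadratic form $(A\mathbf n\cdot\mathbf n)(A\zeta\cdot\zeta)-(A\mathbf n\cdot\zeta)^2$.

**(b) Tresca friction with bilateral contact in planar elasticity** [28, section 2]. Let $\Gamma_0\neq\emptyset$, and let the elasticity tensor be symmetric and positive definite, possibly anisotropic. Here $K=[-g,g]$ and $u$ is the tangential displacement. The principal symbol of $\Lambda$ is positive, and it is even in $\zeta$ because $\Lambda$ is real and self-adjoint. Since $d=1$, it has the required form.

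**(c) Frictionless contact in isotropic elasticity, $n=2,3$.** Let $\Gamma_0\ne\emptyset$. Here $K=(-\infty,0]$, $-\lambda$ is the contact pressure, and $u$ is a smooth initial gap minus the normal displacement. The principal symbol of $C$ is Boussinesq's compliance, a smooth positive multiple of $|\zeta|^{-1}$.

Let $y(\lambda)$ be the displacement that belongs to the force $\lambda$, so that $\bar y=y(\bar\lambda)$. In all three cases $y(0)$ is smooth and $\|y(\lambda)-\bar y\|_{H^1(\Omega)}$ is equivalent to $|\lambda-\bar\lambda|_{-1/2}$. Linear elliptic theory also gives

$$
\|y(\lambda)-y(\lambda')\|_{H^{r+3/2}(\Omega)}\le c\,|\lambda-\lambda'|_r\qquad(r\ge-\tfrac12). \tag{2.3}
$$

## 3. Regularity

The aim of this section is the following result.

**THEOREM 3.1.** *Under assumption* (A), *$\bar\lambda\in H^s$ and $\bar u\in H^{1+s}$ for every $s<1$, and*

$$
(\Delta\bar u,\bar\lambda)=0. \tag{3.1}
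$$

*In particular, the solutions of problems* (a)–(c) *belong to $H^{5/2-\varepsilon}(\Omega)$ for every $\varepsilon>0$.*

We first pass to a scalar problem on a cylinder and show that the two slip directions do not meet. Then we count the singularities along the free boundary. Reductions of elastic contact to a scalar nonlocal problem go back to [26, 25]. In this section, distances, balls and gradients refer to the metric $G$.

### 3.1. A scalar problem on a cylinder

Choose $\kappa\ge1$ with $\operatorname{Ric}_G\ge-(\kappa-1)G$, and put

$$
\Lambda_0:=(\kappa-\Delta_G)^{1/2},\qquad\Lambda_1:=(1-\Delta_G)^{1/2},\qquad F:=\Lambda b-(\Lambda-\Lambda_0)\bar u .
$$

By (A), $\Lambda-\Lambda_0$ has order $0$. We have $\Lambda_0\bar u+\bar\lambda=F$. The complementarity between $\bar u$ and $\bar\lambda$ is unaffected by a smooth positive change of the measure. Hence $\bar u$ also solves the variational inequality with operator $\Lambda_0$, load $F$ and the volume measure of $G$.

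Define $U(\cdot,t):=e^{-t\Lambda_0}\bar u$ and $\mathcal L:=\partial_t^2+\Delta_G$. Then

$$
\mathcal LU=\kappa U\ \text{ in }\Gamma\times(0,\infty),\qquad\partial_tU=\bar\lambda-F\ \text{ at }t=0. \tag{3.2}
$$

**LEMMA 3.2.** *We have $F\in W^{1,p}(\Gamma)$ for all $p<\infty$ and $\bar\lambda\in L^\infty(\Gamma)$. The function $U$ is bounded and Lipschitz continuous.*

*Proof.* Initially $F\in H^{1/2}$. Let $v_\gamma\in H^1$ solve $\Lambda_0v_\gamma+P(\gamma v_\gamma)=F$. This is the Moreau–Yosida approximation of the variational inequality. Thus $v_\gamma\to\bar u$ in $H^{1/2}$ and $P(\gamma v_\gamma)\to\bar\lambda$ in $H^{-1/2}$ as $\gamma\to\infty$.

The semigroup $e^{-t\Lambda_0}$ is sub-Markovian. Testing with nondecreasing functions of $v_\gamma$ as in [7] therefore gives $\|P(\gamma v_\gamma)\|_{L^p}\le\|F\|_{L^p}$ for $2\le p\le\infty$. For finite $p$, it follows that $F\in L^p$ implies $\bar\lambda\in L^p$, hence $\bar u=b-C\bar\lambda\in W^{1,p}$, hence $F\in W^{1,p}$. Repeated use of Sobolev's embedding proves the first two claims.

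The curvature bound implies $|\nabla e^{-t\Lambda_0^2}v|\le e^{-t\Lambda_1^2}|\nabla v|$ pointwise [5, section 3.2]. By subordination, the same inequality holds for the pairs $e^{-t\Lambda_i}$ and $(\Lambda_i+\gamma)^{-1}$, $i=0,1$. We apply it to

$$
v_\gamma=(\Lambda_0+\gamma)^{-1}\big(F+\gamma v_\gamma-P(\gamma v_\gamma)\big)
$$

and obtain $|\nabla v_\gamma|\le(\Lambda_1+\gamma)^{-1}(|\nabla F|+\gamma|\nabla v_\gamma|)$. The operator $\gamma(\Lambda_1+\gamma)^{-1}$ preserves positivity and has $L^2$ norm less than $1$. Iteration gives $|\nabla v_\gamma|\le\Lambda_1^{-1}|\nabla F|$. The right side lies in every $W^{1,p}$ and is thus bounded.

So $\bar u$ is Lipschitz continuous. Finally, $|U|\le\|\bar u\|_\infty$, $|\nabla_xU|\le\|\nabla\bar u\|_\infty$ and $|\partial_tU|\le\|F-\bar\lambda\|_\infty$. □

In particular, $F$ is Hölder continuous with every exponent less than $1$.

We now recall three published results. Put $Z_\rho(x):=B_\rho(x)\times(0,\rho)$, and write $Z_\rho$ if $x$ is the origin of $\mathbb R^d$. We call $W$ a *Signorini solution with data $(\varphi,h)$* if, in the weak sense,

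$$
\mathcal LW=\varphi\ \text{ for }t>0,\qquad W\ge0,\quad h-\partial_tW\ge0,\quad W(h-\partial_tW)=0\ \text{ at }t=0 .
$$

**(R1)** There is an $\alpha>0$ such that every bounded Signorini solution in $Z_1$ satisfies

$$
\|W\|_{C^{1,\alpha}(\overline{Z_{1/2}})}\le c\big(\|W\|_{L^\infty(Z_1)}+\|\varphi\|_{L^\infty(Z_1)}+\|h\|_{C^{3/4}(B_1)}\big).
$$

The constants are uniform over bounded families of smooth, uniformly positive metrics. After subtracting a solution of the linear Neumann problem and reflecting evenly, this is the estimate for thin obstacles of class $C^{1,3/4}$ in [14, 24].

**(R2)** Let $G$ be Euclidean and let $W\ne0$ be a Signorini solution with zero data. Its frequency $\rho\int_{B_\rho}|\nabla W|^2/\int_{\partial B_\rho}W^2$, computed for the even extension to $\mathbb R^{d+1}$, is nondecreasing in $\rho$. It is constant only if $W$ is homogeneous. Its limit at $0$, and for global solutions its limit at $\infty$ if finite, are degrees of nonzero homogeneous solutions. The only such solutions with degree in $(1,2)$ are the positive multiples of

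$$
W_{\mathbf e}(x,t):=\operatorname{Re}(x\cdot\mathbf e+it)^{3/2},\qquad|\mathbf e|=1 .
$$

See [4] and [21, Chap. 9].

**(R3)** Let $W$ minimize $\int|\nabla W|^2+2g\int_{\{t=0\}}|W|$ in a Euclidean half-ball, for given values on the spherical part. Then the free boundaries $\partial\{W(\cdot,0)>0\}$ and $\partial\{W(\cdot,0)<0\}$ do not meet in the interior of the flat part [1].

**LEMMA 3.3.** *Let $W$ be a Euclidean Signorini solution with zero data in the half-space. Suppose that $W$ and $\nabla W$ vanish at the origin, and that $\sup_{Z_R}|W|\le R^{1+\beta}$ for all $R\ge1$, where $\beta<1$. Then $W=\omega W_{\mathbf e}$ with $0\le\omega\le1$.*

*Proof.* Suppose $W\ne0$. By (R1), $W$ vanishes to order at least $1+\alpha$ at the origin, so its frequency at $0$ exceeds $1$. By the growth bound, its frequency at $\infty$ is at most $1+\beta$. By (R2) both limits equal $3/2$. Hence $W$ is homogeneous and $W=\omega W_{\mathbf e}$. Finally, $\omega=W(\mathbf e,0)\le1$. □

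### 3.2. Separation of the slip directions

The next lemma transfers (R3) to our setting.

**LEMMA 3.4.** *The sets $\{\bar u>0\}$ and $\{\bar u<0\}$ have disjoint closures.*

*Proof.* Only $K=[-g,g]$ needs attention. Let $\bar u(x_0)=0$ and use normal coordinates at $x_0$. Put $V:=U+F(x_0)t$ and $V^r(X):=V(rX)/r$, where $X=(x,t)$.

*Step 1.* The functions $V^r$ are uniformly Lipschitz. Along a sequence $r\to0$ they converge locally uniformly to some $V^*$, and $\bar\lambda(r\,\cdot)$ converges weakly-$*$ to some $\lambda^*$. By (2.2) and (3.2), $V^*$ is harmonic, and at $t=0$ we have

$$
\partial_tV^*=\lambda^*,\qquad|\lambda^*|\le g,\qquad\lambda^*V^*=g|V^*| .
$$

By convexity, $V^*$ is a minimizer as in (R3). Since $V^*(0)=0$, its trace has one sign near $0$. Thus one of the functions $\pm V^*-gt$ is a Signorini solution with zero data near $0$, and it is $C^1$ by (R1). Its trace has a minimum at $0$. Hence $V^*(X)=c^*t+o(|X|)$ for a constant $c^*$.

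Changing the signs of $U,\bar\lambda,F$ if necessary, we may assume $c^*\le0$. Put $\delta:=g/(2d+1)$. There are then arbitrarily small $r$ with $V^r\le\delta/4$ in $Z_1$.

*Step 2.* Fix $|z|<1/2$. In the half-ball of radius $1/2$ about $(z,0)$, compare $V^r$ with

$$
\psi(x,t):=\tfrac g2t+\delta\big(|x-z|^2-2d\,t^2\big).
$$

On the spherical part, $\psi=\delta/4+gt(\frac12-t)\ge V^r$. The Euclidean Laplacian of $\psi$ is $-2d\delta$. For small $r$, the function $V^r-\psi$ is therefore a strict subsolution of the rescaled operator $\mathcal L$, and it has no interior maximum.

Suppose it has a positive maximum on the flat part. At that point $V^r>0$, so $\bar\lambda=g$ nearby, and $V^r$ is $C^1$ there. By (3.2), $\partial_tV^r=g+o(1)$ as $r\to0$, whereas $\partial_t\psi=g/2$. This contradicts maximality.

Thus $V^r(z,0)\le\psi(z,0)=0$. The choice of $r$ is independent of $z$, so $\bar u\le0$ near $x_0$. □

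### 3.3. Counting the singularities

Let $\Sigma:=\partial\{\bar u>0\}$, and suppose that it is nonempty. By Lemma 3.4 there is an $r_0\in(0,1)$ such that $\bar u\ge0$ within distance $2r_0$ of $\Sigma$. We take $2r_0$ smaller than the injectivity radius. For $x\in\Sigma$ put

$$
V_x:=U-(k-F(x))\,t,\qquad p:=k-\bar\lambda .
$$

By (3.2),

$$
p=F(x)-F-\partial_tV_x\quad\text{at }t=0. \tag{3.3}
$$

So $V_x$ is a Signorini solution in $Z_{2r_0}(x)$ with data $(\kappa U,F(x)-F)$. By (R1), $p$ is continuous near $\Sigma$, and hence $p=0$ on $\Sigma$. Moreover, $\bar u$ has a local minimum at $x$. Therefore $V_x$ and its full gradient vanish at $(x,0)$.

Fix $\beta\in(\frac34,1)$. For $x\in\Sigma$ and $0<r\le r_0$, we measure the singularity at scale $r$ by

$$
m(x,r):=\max\Big\{r^{1+\beta},\ \sup_{r\le\rho\le r_0}\Big(\frac r\rho\Big)^{1+\beta}S(x,\rho)\Big\},\qquad S(x,\rho):=\sup_{Z_\rho(x)}|V_x| .
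$$

Points are called $r$-separated if their mutual distances are at least $r$. The following lemma is a weighted covering estimate in the spirit of quantitative stratification [8]. It uses an alternative: either the free boundary points lie close to a hyperplane, or the solution decays almost quadratically at all of them.

**LEMMA 3.5.** *There is a constant $c_1$ with the following property. For each $\theta\in(0,\frac14)$ there is an $r_\theta>0$ such that*

$$
\sum_{i=1}^Jm(x_i,\theta r)^2\le c_1\theta^{2+2\beta-d}\,m(x,r)^2
$$

*whenever $r\le r_\theta$, $x\in\Sigma$, and $x_1,\dots,x_J\in\Sigma\cap B_r(x)$ are $\theta r$-separated.*

*Proof.* Fix $\theta$ and take any sequence of such configurations with $r\to0$. We suppress the sequence index and write $m=m(x,r)$. It suffices to find a subsequence along which

$$
\limsup\ m^{-2}\sum_im(x_i,\theta r)^2\le c\,\theta^{2+2\beta-d}, \tag{3.4}
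$$

with $c$ independent of $\theta$ and of the sequence.

Since $J\le c\theta^{-d}$, we may assume that $J$ is constant. In normal coordinates at $x$, we may also assume that $x_i/r\to z_i$. The points $z_i$ are $\theta$-separated and lie in the closed unit ball.

The functions $W_r(X):=V_x(rX)/m$ satisfy $\sup_{Z_R}|W_r|\le R^{1+\beta}$ for $1\le R\le r_0/r$. They are Signorini solutions for metrics that tend to the Euclidean one, with data

$$
\varphi_r=\frac{r^2}m\,\kappa U(r\,\cdot),\qquad h_r=\frac rm\big(F(x)-F(r\,\cdot)\big).
$$

Recall that $m\ge r^{1+\beta}$ and that $F$ is Hölder continuous with an exponent larger than $\beta$. Hence $\varphi_r\to0$ uniformly and $h_r\to0$ locally in $C^{3/4}$. By (R1) and Lemma 3.3, a subsequence of $W_r$ converges to some $\omega W_{\mathbf e}$, locally in $C^1$ up to $t=0$.

Since $V_{x_i}-V_x=(F(x_i)-F(x))t$, the functions $V_{x_i}(r\,\cdot)/m$ have the same limit. The limit and its gradient therefore vanish at each $(z_i,0)$. If $\omega>0$, this forces $z_i\cdot\mathbf e=0$, and so $J\le c\theta^{1-d}$.

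We now estimate $S(x_i,\rho)$. Whether or not $\omega=0$, the convergence gives

$$
S(x_i,\rho)\le\big(c\,\omega(\rho/r)^{3/2}+o(1)\big)m\qquad\text{uniformly for }\theta r\le\rho\le r .
$$

For $r\le\rho\le r_0/2$ we have

$$
S(x_i,\rho)\le S(x,2\rho)+cr^\beta\rho\le c(\rho/r)^{1+\beta}m .
$$

The last bound also holds for $r_0/2\le\rho\le r_0$, because $S$ is bounded and $m\ge r^{1+\beta}$. As $1+\beta>3/2$, it follows that

$$
\limsup\ m(x_i,\theta r)/m\le c\big(\omega\theta^{3/2}+\theta^{1+\beta}\big).
$$

The left side of (3.4) is thus at most $c(\theta^{1-d}\theta^3+\theta^{-d}\theta^{2+2\beta})$. Since $\beta<1$, this proves (3.4). □

### 3.4. Proof of Theorem 3.1

Let $\frac12<s<\sigma<\beta<1$ with $\beta>\frac34$.

*Step 1.* Let $M(r)$ be the supremum of $\sum_im(x_i,r)^2$ over all $r$-separated subsets of $\Sigma$. The balls of radius $r$ about a maximal such set cover $\Sigma$. Lemma 3.5 therefore gives $M(\theta r)\le c_1\theta^{2+2\beta-d}M(r)$ for $r\le r_\theta$.

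Fix $\theta$ with $c_1\theta^{2\beta}\le\theta^{2\sigma}$, and put $r_j:=\theta^j\min\{r_\theta,r_0\}$ for $j\ge1$. From now on constants may depend on $\theta$. By induction,

$$
M(r_j)\le c\,r_j^{2+2\sigma-d}. \tag{3.5}
$$

*Step 2.* Choose Lipschitz cutoff functions $\chi_j$ that equal $1$ within distance $r_j/16$ of $\Sigma$, vanish beyond distance $r_j/8$, and satisfy $|\nabla\chi_j|\le c/r_j$. Put $p_j:=(\chi_j-\chi_{j+1})p$. Since $p=0$ on $\Sigma$, we have $\chi_1p=\sum_{j\ge1}p_j$ pointwise.

Let $\{x_i\}$ be a maximal $(r_j/8)$-separated subset of $\Sigma$. The balls $B_{r_j/4}(x_i)$ cover the support of $p_j$. The set $\{x_i\}$ splits into a bounded number of $r_j$-separated sets, so $\sum_im(x_i,r_j)^2\le cM(r_j)$. By (3.3) and (R1) at scale $r_j$,

$$
|p|\le c\,m(x_i,r_j)/r_j\quad\text{in }B_{r_j/4}(x_i).
$$

Let $x'\in B_{r_j/4}(x_i)$ lie in the support of $p_j$. The ball of radius $\theta r_j/16$ about $x'$ does not meet $\Sigma$. On this ball, either $\bar u>0$ and $p=0$ throughout, or $\bar u=0$ throughout. In the second case $V_{x_i}$ has zero Dirichlet data there, and $\mathcal LV_{x_i}=\kappa U$ is Lipschitz continuous. The boundary Schauder estimate and (3.3) give

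$$
|\nabla(p+F)(x')|\le c\big(m(x_i,r_j)/r_j^2+1\big)\le c\,m(x_i,r_j)/r_j^2 .
$$

We sum over $i$ and use (3.5) and $F\in H^1$. The result is

$$
|p_j|_0\le c\,r_j^\sigma,\qquad|p_j|_1\le c\,r_j^{\sigma-1}.
$$

By interpolation $|p_j|_s\le c\,r_j^{\sigma-s}$, so $\sum_jp_j$ converges in $H^s$.

*Step 3.* If $K=[-g,g]$, the same construction applies to $\Sigma':=\partial\{\bar u<0\}$ and $p':=g+\bar\lambda$. It gives $\chi_1'p'=\sum_jp_j'$. Terms that belong to an empty free boundary are omitted. Define $\lambda_{\rm reg}$ by

$$
\bar\lambda=\lambda_{\rm reg}-\sum_jp_j+\sum_jp_j'. \tag{3.6}
$$

The function $\lambda_{\rm reg}$ is locally constant near $\Sigma\cup\Sigma'$. Near any other point, either $\bar\lambda$ is constant, or $\bar u=0$ and $\bar\lambda-F=\partial_tU$ is smooth. Thus $\lambda_{\rm reg}\in H^1$. It follows that $\bar\lambda\in H^s$ and $\bar u\in H^{1+s}$. The claim for $\bar y$ follows from (2.3).

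Each individual term $v$ on the right of (3.6) belongs to $H^1$ and is locally constant on the open set $\{\bar u\ne0\}$. On $\{\bar u=0\}$ the differential of $\bar u$ vanishes a.e. Integration by parts gives $(\Delta\bar u,v)=0$. The series converge in $H^s$, and $\Delta\bar u\in H^{s-1}\subset H^{-s}$. This proves (3.1). □

## 4. Regularization and the augmented Lagrangian method

We now describe the two ways of approximating $(\mathrm P^*)$. From here on, $\nabla$ is the surface gradient associated with $\Delta$.

### 4.1. Regularization with a fixed shift

For $\gamma>0$ and $\hat\lambda\in L^2(\Gamma)$, let $\lambda_\gamma$ minimize $\Phi(\lambda)+\frac1{2\gamma}|\lambda-\hat\lambda|_0^2$ subject to $\lambda\in K$. It is characterized by

$$
\lambda_\gamma=P\big(\hat\lambda+\gamma u(\lambda_\gamma)\big). \tag{4.1}
$$

The upper bound below is of the type known from [9, 10]. We include it, with its converse, for comparison.

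**PROPOSITION 4.1.** *Let $\hat\lambda\in H^{1/2}$ take values in $K$. Then $|\lambda_\gamma-\bar\lambda|_{-1/2}\le c/\gamma$. Unless $\hat\lambda=\bar\lambda$ a.e. on $\{\bar u=0\}$, we also have*

$$
\liminf_{\gamma\to\infty}\gamma\,|\lambda_\gamma-\bar\lambda|_{-1/2}>0 .
$$

*Proof.* Put $e:=\lambda_\gamma-\bar\lambda$. From (2.2) and (4.1),

$$
|e|_0^2+\gamma(Ce,e)\le(\hat\lambda-\bar\lambda,e)\le|\hat\lambda-\bar\lambda|_{1/2}|e|_{-1/2}.
$$

This gives the upper bound, and it shows that $|e|_0\to0$. Suppose that $\gamma|e|_{-1/2}\to0$ along a sequence. Then $\gamma(u(\lambda_\gamma)-\bar u)\to0$ in $L^2(\Gamma)$. Passing to the limit in (4.1) on $\{\bar u=0\}$ yields $\bar\lambda=P(\hat\lambda)=\hat\lambda$ there. □

### 4.2. The augmented Lagrangian method

The method solves (4.1) repeatedly and uses the previous multiplier as the shift. We allow the inner solver, for instance a semismooth Newton method, to stop when the residual of (4.1) is small.

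**Algorithm (ALM)**

1. Choose $\lambda^0\in H^1$ and $\eta\ge0$. Set $T_0:=1$ and $l:=1$.
2. Choose $\gamma_l>0$ and set $T_l:=T_{l-1}+\gamma_l$.
3. Find $\mu^l\in L^2(\Gamma)$ such that $\lambda^l:=P(\lambda^{l-1}+\gamma_lu(\mu^l))$ satisfies $|\mu^l-\lambda^l|_0\le\eta T_l^{-2}$.
4. Increase $l$ by one and return to step 2.

For $\eta=0$ this is the method of [28, section 4.3] with variable parameters. We assume that

$$
\gamma_l\le q\,T_{l-1}\qquad\text{for all }l\ge1\text{ and some }q>0. \tag{4.2}
$$

A condition of this form is also used in the linear theory [16]. It admits $\gamma_l\equiv\gamma$ with $q=\gamma$, and $\gamma_l=10^l$ with $q=10$.

## 5. Convergence analysis

This section contains the error bounds for (ALM) and a converse. We write

$$
e^l:=\lambda^l-\bar\lambda,\qquad E_l:=|e^l|_0,\qquad w^l:=u(\mu^l)-u(\lambda^l).
$$

Step 3 of the algorithm gives $|w^l|_1\le cT_l^{-2}$. Since $P$ is a projection, the function

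$$
\xi^l:=u(\lambda^l)+w^l-\gamma_l^{-1}(\lambda^l-\lambda^{l-1})\quad\text{satisfies}\quad(\xi^l,\lambda^l-\lambda)\ge0 \tag{5.1}
$$

for all $\lambda\in L^2(\Gamma)$ with values in $K$. We often use that

$$
\sum_{j=i+1}^l\gamma_jT_j^{-\rho}\le\int_{T_i}^{T_l}t^{-\rho}\,dt\qquad(\rho\ge0). \tag{5.2}
$$

### 5.1. Basic estimates

The growth of $|\lambda^l|_1$ is governed by the quadratic functional

$$
Q(\lambda):=-(\Delta u(\lambda),\lambda),\qquad\lambda\in H^{1/2}.
$$

**LEMMA 5.1.** *The errors $E_l$ are bounded, and $\lambda^l\in H^1$. For $l\ge1$,*

$$
E_l^2+\gamma_l(Ce^l,e^l)\le E_l\big(E_{l-1}+c\gamma_lT_l^{-2}\big), \tag{5.3}
$$

$$
|\lambda^l|_1^2\le c+c\sum_{j=1}^l\gamma_j\max\{Q(\lambda^j),0\}. \tag{5.4}
$$

*Proof.* By (2.2) and (5.1),

$$
0\le\gamma_l(\xi^l-\bar u,e^l)=-\gamma_l(Ce^l,e^l)+\gamma_l(w^l,e^l)-(e^l-e^{l-1},e^l).
$$

This gives (5.3). Since $\sum_l\gamma_lT_l^{-2}\le1$, the $E_l$ are bounded.

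We have $u(\mu^l)\in H^1$, so $\lambda^l\in H^1$ by induction. Almost everywhere, $\nabla\lambda^l$ equals either $0$ or $\nabla(\lambda^{l-1}+\gamma_lu(\mu^l))$. With $N_l:=\|\nabla\lambda^l\|_{L^2(\Gamma)}$, it follows that

$$
N_l^2=(\nabla\lambda^{l-1},\nabla\lambda^l)+\gamma_lQ(\lambda^l)+\gamma_l(\nabla w^l,\nabla\lambda^l).
$$

Hence $N_l^2\le N_{l-1}^2+2\gamma_lQ(\lambda^l)+c\gamma_lT_l^{-2}N_l$. Summation shows that $N:=\max_{j\le l}N_j$ satisfies

$$
N^2\le N_0^2+2\sum_{j=1}^l\gamma_j\max\{Q(\lambda^j),0\}+cN .
$$

Together with the bound on $E_l$, this proves (5.4). □

The next lemma uses the orthogonality (3.1) to show that $Q$ is small, from above, when the error is small.

**LEMMA 5.2.** *Let $\frac12<s<1$. Then*

$$
Q(\lambda^l)\le c\,|e^l|_{1-s}\qquad\text{and}\qquad Q(\lambda^l)\le c\,E_l^{2-1/s}.
$$

*Proof.* By (3.1), $Q(\bar\lambda)=0$. Expanding at $\bar\lambda$ with $e=e^l$ gives

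$$
Q(\lambda^l)=(C\Delta\bar\lambda-\Delta\bar u,e)+(\Delta Ce,e).
$$

By Theorem 3.1, $C\Delta\bar\lambda-\Delta\bar u\in H^{s-1}$. The operator $-\Delta C$ has order $1$ and a positive principal symbol. Gårding's inequality therefore yields, with some $c_2>0$,

$$
Q(\lambda^l)\le c|e|_{1-s}-c_2|e|_{1/2}^2+c|e|_0^2\le c|e|_{1-s}-c_2|e|_{1/2}^2 .
$$

The second step uses that $E_l$ is bounded. This proves the first claim. By interpolation and Young's inequality,

$$
c|e|_{1-s}\le c|e|_0^{2s-1}|e|_{1/2}^{2-2s}\le c_2|e|_{1/2}^2+c|e|_0^{2-1/s},
$$

which proves the second. □

### 5.2. Convergence order of (ALM)

We can now prove the main result.

**THEOREM 5.3.** *Assume* (A) *and* (4.2). *For every $r\in[-\frac12,1)$ and $\varepsilon>0$, the iterates of* (ALM) *satisfy*

$$
|\lambda^l-\bar\lambda|_r\le c\,T_l^{-(1-r)+\varepsilon}\qquad(l\ge0).
$$

*The constant depends only on the problem and on $\lambda^0,\eta,q,r,\varepsilon$.*

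*Proof.* Fix $s\in(\frac12,1)$.

*Step 1.* We show that $A_l:=T_l^sE_l$ is bounded. It suffices to bound $A_l$ at those indices $l\ge1$ at which $A_l\ge\max\{1,A_0,\dots,A_{l-1}\}$. At such an index, $E_j\le A_lT_j^{-s}$ for all $j\le l$. Lemma 5.2, (5.2) and (5.4) then give

$$
|\lambda^l|_1^2\le c+cA_l^{2-1/s}\sum_{j=1}^l\gamma_jT_j^{1-2s}\le c\,A_l^{2-1/s}\,T_l^{2-2s}. \tag{5.5}
$$

The essential point is that the power of $A_l$ is less than $2$.

For $R>0$, split $e^l$ according to whether the eigenvalues of $(1-\Delta)^{1/2}$ are at most $R$ or larger. We estimate the high frequencies of $\lambda^l$ and $\bar\lambda$ separately and get

$$
E_l\le R^{1/2}|e^l|_{-1/2}+R^{-1}|\lambda^l|_1+R^{-s}|\bar\lambda|_s .
$$

Take $R=\theta T_l$, with $\theta>0$ to be fixed. By (5.5), the last two terms are at most

$$
c\big(\theta^{-1}A_l^{-1/(2s)}+\theta^{-s}A_l^{-1}\big)E_l .
$$

This is at most $E_l/2$ if $A_l$ exceeds a threshold $A_*(\theta)$ that does not depend on $l$.

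Suppose that $A_l>A_*(\theta)$. Then (2.1) gives $(Ce^l,e^l)\ge c_0E_l^2/(4\theta T_l)$, and (5.3) becomes

$$
\Big(1+\frac{c_0}{4\theta}\,\frac{\gamma_l}{T_l}\Big)E_l\le E_{l-1}+c\gamma_lT_l^{-2}. \tag{5.6}
$$

On the other hand, $A_{l-1}\le A_l$ and (4.2) imply

$$
E_{l-1}\le\frac{T_l}{T_{l-1}}E_l\le\Big(1+(1+q)\frac{\gamma_l}{T_l}\Big)E_l ,
$$

and $A_l\ge1$ implies $T_l^{-1}\le E_l$. So (5.6) forces $c_0/(4\theta)\le1+q+c$, where $c$ is the constant of (5.3). We fix $\theta$ so small that this is false. Then $A_l\le A_*(\theta)$.

Thus the whole sequence $A_l$ is bounded. Repeating the calculation (5.5) with this bound, we obtain

$$
E_l\le cT_l^{-s},\qquad|e^l|_s\le|\lambda^l|_1+|\bar\lambda|_s\le cT_l^{1-s}\qquad\text{for all }l. \tag{5.7}
$$

*Step 2.* We pass to the energy norm by the argument of [15], started from an intermediate iterate. Put $D_j:=\Phi(\lambda^j)-\Phi(\bar\lambda)$ for $j\ge1$. By (2.2), $D_j\ge\frac12(Ce^j,e^j)$.

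The functional $\Phi$ is convex with gradient $-u(\lambda)$. Using (5.1) with $\lambda=\bar\lambda$, we find

$$
\gamma_jD_j\le-\gamma_j(u(\lambda^j),e^j)\le\tfrac12(E_{j-1}^2-E_j^2)+c\gamma_jT_j^{-2}E_j .
$$

Using (5.1) with $\lambda=\lambda^{j-1}$ for $j\ge2$, we find

$$
D_j-D_{j-1}\le(w^j,\lambda^j-\lambda^{j-1})-\gamma_j^{-1}|\lambda^j-\lambda^{j-1}|_0^2\le c\gamma_jT_j^{-4}.
$$

Let $T_l\ge2$, and let $i$ be the largest index with $T_i\le T_l/2$. By (4.2), $T_i\ge T_l/(2+2q)$. For $i<j\le l$, the last display and (5.2) give $D_l\le D_j+cT_l^{-3}$. We multiply by $\gamma_j$, sum over these $j$, and use (5.7). This gives

$$
\tfrac12T_lD_l\le\tfrac12E_i^2+cT_l^{-1-s}+cT_l^{-2}\le cT_l^{-2s}.
$$

Hence

$$
|e^l|_{-1/2}\le cT_l^{-1/2-s}. \tag{5.8}
$$

For $T_l<2$, (5.8) follows from the boundedness of $E_l$.

*Step 3.* For $r<s$, interpolation between (5.8) and the second bound in (5.7) gives $|e^l|_r\le cT_l^{r+1-2s}$. The theorem follows on taking $s$ close to $1$. □

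By (2.3) and Sobolev's embedding, this has the following consequence, which contains (1.1).

**COROLLARY 5.4.** *Apply* (ALM) *with* (4.2) *to one of the problems* (a)–(c), *and put $y^l:=y(\lambda^l)$. Then*

$$
\|y^l-\bar y\|_{H^r(\Omega)}\le c\,T_l^{-(5/2-r)+\varepsilon}\qquad(1\le r<\tfrac52,\ \varepsilon>0).
$$

*If $n=2$, then also $\|\lambda^l-\bar\lambda\|_{L^\infty(\Gamma)}\le cT_l^{-1/2+\varepsilon}$.*

The displacement $y(\mu^l)$ returned by the inner solver differs from $y^l$ by $O(T_l^{-2})$ in $H^1(\Omega)$. It therefore obeys the same energy estimate.

### 5.3. A converse result

Faster convergence is possible only if the friction force has no square root singularity.

**THEOREM 5.5.** *Assume* (A), (4.2) *and $T_l\to\infty$. Suppose that*

$$
|\lambda^l-\bar\lambda|_r=O\big(T_l^{-(1-r)-\delta}\big)
$$

*for some $r\in[-\frac12,0]$ and $\delta>0$. Then $\bar\lambda\in H^1$.*

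*Proof.* For $\frac12<s<1$, interpolation gives

$$
|e^l|_{1-s}\le|e^l|_r^{\vartheta}\,|e^l|_s^{1-\vartheta},\qquad\vartheta:=\frac{2s-1}{s-r}.
$$

By the hypothesis and (5.7), the right side is bounded by a constant times a power of $T_l$. As $s\to1$, the exponent tends to $-1-\delta/(1-r)$, which is at most $-1-2\delta/3$. We can therefore fix $s$ with $|e^l|_{1-s}\le cT_l^{-1-\delta/2}$.

The first estimate of Lemma 5.2, together with (5.2) and (5.4), now shows that $\lambda^l$ is bounded in $H^1$. Its $L^2$ limit $\bar\lambda$ thus belongs to $H^1$. □

## 6. An example and summary

### 6.1. An example with two stick–slip transitions

Let $\Omega\subset\mathbb R^2$ be a smooth doubly connected domain with inner boundary $\Gamma_0$ and outer boundary $\Gamma_f$. In coordinates $(x,t)$, suppose that $\Omega\cap(-3,3)^2=(-3,3)\times(0,3)$ and that $(-3,3)\times\{0\}\subset\Gamma_f$. Let $a(y,z)=\int_\Omega\nabla y\cdot\nabla z$.

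With the principal branch of the power, the function

$$
H(x,t):=\operatorname{Re}\big(1-(x+it)^2\big)^{3/2}
$$

is harmonic for $t>0$. It is smooth up to $t=0$ except at $(\pm1,0)$. At $t=0$,

$$
H=(1-x^2)_+^{3/2},\qquad\partial_tH=-3|x|\,(x^2-1)_+^{1/2}.
$$

Choose $\chi\in C_c^\infty((-3,3)^2)$ with $0\le\chi\le1$ and $\chi=1$ near $[-1,1]\times\{0\}$. Put

$$
\bar y:=g\chi\,\big(t+\tfrac1{27}H\big),\qquad f:=-(\partial_x^2+\partial_t^2)\bar y .
$$

The load $f$ vanishes near $(\pm1,0)$, so $f\in C^\infty(\bar\Omega)$. The inward normal derivative of $\bar y$ is

$$
\bar\lambda=g\chi\,\Big(1-\tfrac19|x|\,(x^2-1)_+^{1/2}\Big).
$$

We have $0\le\bar\lambda\le g$ and $\tau\bar y\ge0$, and $\bar\lambda=g$ wherever $\tau\bar y>0$. Hence (2.2) holds, and $\bar y$ solves (P).

Because of the square roots, $\bar\lambda\notin H^1(\Gamma_f)$. The range $s<1$ in Theorem 3.1 is therefore optimal. By Theorem 5.5, neither exponent in (1.1) can be improved by a positive amount beyond $3/2$ and $1$. This holds for every $\lambda^0\in H^1$ and every sequence of parameters with (4.2) and $T_l\to\infty$. Moreover, $\bar\lambda\ne0$ on a part of the stick zone. By Proposition 4.1, the regularization with $\hat\lambda=0$ has an energy error of exact order $\gamma^{-1}$.

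### 6.2. Summary

For smooth data and a closed friction boundary, the multiplier update gains half an order over regularization alone. With $\gamma_l=10^l$, the energy error of (ALM) is $O(\gamma_l^{-3/2+\varepsilon})$. Continuation through the same parameters with a fixed shift has order $\gamma_l^{-1}$, apart from the exceptional case in Proposition 4.1. With a constant parameter, the error is $O(l^{-3/2+\varepsilon})$, and the example shows that it need not decay geometrically in function space.

The results do not cover corners, or junctions of $\Gamma_f$ with other boundary parts. In particular they do not apply to the unit square used in the tests of [28]. They also do not cover the vector-valued Tresca law in three dimensions, for which the orthogonality (3.1) fails when the slip direction varies.
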